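# Broadcast, Exact Consensus and Estimation Through an Unknown Planar Load Without a Communication Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that a planar rigid load can replace the communication network of the $n$ agents that hold it, even when their sensors are noisy. The load is unknown, frictionless and initially at rest. Its mass and inertia are of order $n$, and the contact points are at distances of order one from its center of mass. The agents know $n$, share a clock, apply bounded wrenches, and measure only their own contact velocities, in white noise of fixed intensity. For large $n$, under a white disturbance wrench of intensity $D\le\sqrt n/\log^2 n$, the optimal time for one agent to broadcast a bit with error probability at most $1/n$ is $\Theta((1+D^2)\log n)$. If the load cannot rotate, the time is $\Omega(n^{1/3})$. For $D=0$, the agents compute the exact sum of $n$ private bits, with high probability, in time $O(\log^2 n\log\log n)$. If $D=0$ and they also share a reference frame, they estimate the mass with the asymptotic variance given by the Cramér–Rao bound of a fully networked team, on horizons much longer than $\log^4 n$ and at most polynomial in $n$. The method turns the load into an inverted pendulum, which amplifies a signal before any sensor reads it.

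## I. Introduction

This paper shows that, in the planar model of cooperative manipulation of Franchi, Petitti and Rizzo [1], synchronized agents with noisy sensors can pool their information without exchanging messages. The load itself carries the information, in a time polylogarithmic in the size of the team.

In [1], the parameters of an unknown load are estimated from contact velocities and applied wrenches. A connected network computes the global sums that enter the dynamics and averages out the measurement noise. It is natural to ask whether the network is needed, since every agent already feels the sum of all the wrenches.

The obstacle is one of scale. A load that needs $n$ carriers has a mass of order $n$, so one agent changes its velocity by about $1/n$ per unit time, while the sensor noise is of order one. The team may try to amplify the change by feeding its measurements back. This injects a collective noise of order $n^{-1/2}$, which is far larger than the signal.

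We overcome this obstacle with algorithms that have the following characteristics: *(i)* no message is exchanged; *(ii)* each agent measures only the noisy velocity of its contact point; *(iii)* wrenches are bounded independently of $n$; *(iv)* only upper and lower bounds on the load parameters are known; and *(v)* no identifiers are used. The agents do need a common clock and the value of $n$, and the load must be frictionless.

Our broadcast algorithm is optimal up to a constant factor for disturbance intensities up to $\sqrt n/\log^2 n$. In the absence of disturbances we also obtain exact sums. With a common frame, these give a mass estimate that asymptotically attains the Cramér–Rao bound of a team with unlimited communication.

*Related works:* Networked estimation is developed in [1] and, for spatial loads, in [2]. The pendulum-like motion of a load under a constant common force is used in [1, Sec. VII] to guarantee excitation, and it is our starting point. Marino and Pierri [3] estimate load parameters without messages by means of synchronized inputs, as our probing phase does. The new step here is that the resulting noisy estimates are then fused.

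In [4], silent followers reinforce the motion started by a leader. The adaptive controller of [5] requires a shared measurement of the load state. In [6], a leader decodes the reactions of its followers from their aggregate wrench, for a known load and with a guarantee for exact measurements. Signaling through a known linear plant is studied for two controllers in [7], [8].

The closest scaling results concern the noisy PULL model, which is partly motivated by cooperative transport in ants. If each agent receives $h$ noisy samples of the population per round, a broadcast takes $\Omega(n/h)$ rounds [9], and $O((n/h)\log n)$ rounds suffice [10]. Logarithmic time therefore requires observations whose precision grows with $n$. Our model is different, and it allows logarithmic time at fixed precision. We know of no earlier result of this kind for a manipulated load.

Two further ideas are borrowed. Amplifying a mechanical signal by modulating a stiffness before a noisy readout is known in physics [11], [12]. Here the amplifier has to be built by many uninformed agents on an unknown body. Communicating nearly equal numbers through their residues is known in decentralized optimization [13].

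## II. Model and Problem Statement

We identify the plane with $\mathbb C$, write $j$ for the imaginary unit and $z^*$ for the conjugate, and set $\langle x\rangle=\frac1n\sum_i x_i$.

The load has mass $m$, rotational inertia $J$, center-of-mass velocity $v$, attitude $\theta$ and angular rate $\omega=\dot\theta$. It starts at rest with $\theta=0$. The position of contact point $i$ relative to the center of mass is $\rho_i=r_ie^{j\theta}$. Agent $i$ applies a force $f_i\in\mathbb C$ and a torque $\tau_i\in\mathbb R$, with $|f_i|,|\tau_i|\le F$. The dynamics is

$$m\,dv=\sum_i f_i\,dt+D\,dB_1,\qquad J\,d\omega=\sum_i\big(\operatorname{Im}(\rho_i^*f_i)+\tau_i\big)dt+D\,dB_2,\tag{1}$$

and agent $i$ observes

$$dY_i=(v+j\omega\rho_i)\,dt+\sigma\,dW_i .\tag{2}$$

Here $B_2$ and the real and imaginary parts of $B_1,W_1,\dots,W_n$ are independent standard Brownian motions. For $D=0$, (1) is the model of [1]. Equation (2) is the continuous-time form of the measurement noise used in its simulations.

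A load is *admissible* if the numbers

$$\mu=m/n,\qquad \gamma=n/J,\qquad |r_1|,\dots,|r_n|$$

all lie in $[1/A,A]$. As in [1], we set $z_C=\langle r\rangle$ and $z_i=r_i-z_C$, here taken at the initial attitude. The agents know $n,A,F,\sigma,D$, and they share a clock and a positive sense of rotation.

A *protocol* has a fixed finite list of decision times. At each of them, every agent chooses its wrench profile up to the next one. The protocol is *silent* if the choices and the output of agent $i$ depend only on its private input, its private randomness and the past of $Y_i$.

**Problem** (Silent Communication and Estimation). *Design silent protocols that work on every admissible load and let all agents*

1. *learn a bit held by one of them, the source;*
2. *compute the exact sum of their private inputs;*
3. *estimate the load parameters from the measurements of the whole team.*

The numbers $A\ge1$, $F>0$ and $\sigma>0$ are fixed, and $n$ is large enough in terms of them. Asymptotic notation is uniform over admissible loads. Until Sec. VIII, and in the Appendix, $C,C_0,C_1,C_2\ge1$ depend only on $A$, and $C$ may change from line to line.

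Multiplying the time unit by $k$ replaces $(F,\sigma,D)$ with $(k^2F,k^{1/2}\sigma,k^{3/2}D)$. We may therefore assume that $F$ exceeds any given constant depending on $A$.

## III. Overview of the Algorithms

The three parts of the Problem are answered by the following theorems.

**Theorem 1** (Broadcast).

*(a) If $D\le\sqrt n/\log^2n$, a silent protocol delivers the bit of the source to all agents in time $O((1+D^2)\log n)$, with failure probability at most $n^{-2}$ on every admissible load.*

*(b) For every $D\ge0$ and every admissible load, a silent protocol that fails with probability at most $1/n$ for each value of the bit needs time $\Omega((1+D^2)\log n)$.*

*(c) If the rotational equation in (1) is replaced by $\omega\equiv0$, such a protocol needs time $\Omega(n^{1/3})$.*

*Parts (b) and (c) hold even if the load is known and all agents other than the source share their data instantly.*

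**Theorem 2** (Exact consensus). *Let $D=0$. A silent protocol gives every agent the exact sum of $n$ private bits in time $O(\log^2n\log\log n)$, with failure probability at most $n^{-2}$ on every admissible load. After a successful run, it can be run again with the same guarantee.*

**Theorem 3** (Estimation). *Let $D=0$, let the load be admissible, and let the agents share a reference frame. Suppose that $T/\log^4n\to\infty$ and $T\le n^c$ for a fixed $c$.*

*(a) A silent protocol of duration at most $T$ gives all agents $J/n$ and $z_C$ with error $O(\sqrt{\log n/(nT)})$, and gives agent $i$ its own $z_i$ with error $O(\sqrt{\log n/T})$, with probability $1-o(1)$.*

*(b) A silent protocol of duration at most $T$ gives all agents, with probability $1-o(1)$, the same estimate $\hat m$, and*

$$\sqrt{\mathcal I}\,\big(\hat m/m-1\big)\Rightarrow\mathcal N(0,1),\qquad \mathcal I=\frac{nF^2T^3}{3\sigma^2\mu^2}.$$

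*(c) Under every protocol of duration $T$, even with unlimited communication, the Fisher information of all the measurements about $\log m$ is at most $\mathcal I$.*

The algorithms alternate two phases. In the *probing phase*, the team rocks the load and each agent estimates its own lever arm. Pulling outward along these arms turns the load into a pendulum, and pushing inward turns it into an inverted one. In the *amplification phase*, the inverted pendulum multiplies the angular rate by a large factor, without feedback.

The agents aim their forces imperfectly, so the equilibrium of the pendulum is misplaced by about $n^{-1/2}$. On its own, this error would topple the load long before a signal of size $1/n$ did. However, the error is an angle, whereas the signal is a rate. Pulling for one eighth of a period moves the error onto the stable direction of the inverted pendulum and the signal onto the unstable one.

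This requires knowledge of the period. We use estimates that are exactly unbiased when the load is at rest, apart from a rare event, so that the stiffness is also correct to order $n^{-1/2}$. Only the product of the two errors is then amplified, and this product can be made a small multiple of $1/n$.

The Propositions below are proved in the Appendix.

## IV. Probing Phase

Let $\eta\in(0,\eta_0]$, where $\eta_0\le1$ depends only on $A$ and is specified below. Choose an integer $L$, and define $\nu$, by

$$L\ge4(1+\sigma^2/\eta^2)\log n,\qquad \nu=\eta/\sqrt n.\tag{3}$$

Except for the long probe of Sec. VII-A, $\eta$ is a small constant and $L$ is the least such integer, so that $L=\Theta(\log n)$.

In this section and the next we condition on the disturbance. We let $\delta$ bound the change of $(D/m)B_1$ and of $(D/J)B_2$ between any two instants of the maneuver, and we assume $L^2\delta\to0$. If $D=0$, then $\delta=0$.

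### A. Estimation of $\rho_i$, $\gamma$ and $\omega$

A *probe* consists of three blocks of length $2L$. Measure time from its start, and let $w(t)=\sin^2(\pi t/2)$. Every agent applies zero force, together with the torque $\ddot w/A$ in the first and third blocks and $-\ddot w/A$ in the second.

Let $\omega$ be the rate at the start of the probe, put $s=L\omega$, and assume $|s|\le1/2$. Up to the disturbance, the load turns by $\omega t\pm\gamma w(t)/A$. The final rate is within $\delta$ of $\omega$. In what follows, $\rho_i$ is the lever arm at the end of the probe.

For block $k=1,2,3$, agent $i$ computes

$$Z_{i,k}=\frac1{2L}\sum_{\ell}\big(2Y_i(\ell)-Y_i(\ell-1)-Y_i(\ell+1)\big),$$

where $\ell$ runs over the $L$ odd integers of the block. A constant $v$ cancels in each term. Put $q=e^{j\gamma/A}$. Without noise or disturbance, summing a geometric series gives

$$Z_{i,k}=\rho_i\,e^{j(2k-7)s}\,\frac{\sin s}{L\sin\omega}\,\big(q^{\pm1}-\cos\omega\big),$$

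with the minus sign for $k=2$. The disturbance changes each angle, relative to the final one, by at most $6L\delta$. It changes each second difference of the center of mass by at most $\delta$. Hence

$$Z_i=\Phi(\rho_i,\gamma,s)+\xi_i+N_i,\qquad|\xi_i|\le C(\omega^2+L\delta),\tag{4}$$

where

$$\Phi(\rho,\gamma,s)=\rho\,\frac{\sin s}{s}\Big(e^{-5js}(q-1),\ e^{-3js}(q^{-1}-1),\ e^{-js}(q-1)\Big).$$

The probe uses no feedback, so $\rho_i$, $s$ and $\xi_i$ are determined by the past and by the disturbance. The $N_{i,k}$ are independent circular complex Gaussians, with

$$\Pr(|N_{i,k}|>x)=e^{-Lx^2/\sigma^2}.\tag{5}$$

On the compact set $\mathcal P=\{1/A\le|\rho|\le A,\ 1/A\le\gamma\le A,\ |s|\le1/2\}\subset\mathbb C\times\mathbb R^2$, the map $\Phi$ has the inverse $\Psi$ given by

$$s=\frac{\operatorname{Log}(Z_3/Z_1)}{4j},\quad q=-e^{2js}\frac{Z_1}{Z_2},\quad\gamma=\frac{A\operatorname{Log}q}{j},\quad\rho=\frac{Z_3\,s\,e^{js}}{(q-1)\sin s}.$$

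Since $|4s|\le2$ and $\gamma/A\in[A^{-2},1]$, these formulas are holomorphic on a neighborhood of $\Phi(\mathcal P)$ in $\mathbb C^3$.

Let $g$ be any of the five functions $\rho$, $\gamma$, $s$, $s/\gamma$ and $1/(\gamma\rho)$. Choose $\eta_0$ so that every $g\circ\Psi$ is holomorphic and bounded, with bounded derivative, within sup-norm distance $3\eta_0$ of $\Phi(\mathcal P)$. Agent $i$ estimates $g_i=g(\rho_i,\gamma,s)$ by the complex number $\hat g_i=g(\Psi(Z_i))$. It sets $\hat g_i=0$ if $Z_i$ lies outside that neighborhood.

**Proposition 1.** *Suppose $|\omega|\le1/(2L)$ at the start of a probe. With probability at least $1-Cn^{-3}$, for all five functions $g$ and for both choices of weights $c_i=1$ and $c_i=\gamma\rho_i$,*

$$\max_i|\hat g_i-g_i|\le C(\eta+\omega^2+L\delta),\qquad|\langle c\,(\hat g-g)\rangle|\le C(\nu+\omega^2+L\delta).$$

We call a probe *successful* when these bounds hold.

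### B. Synthesis of a Pendulum

After a probe, take $g=1/(\gamma\rho)$. Let each agent apply zero torque and the force $f_i=h\,\hat g_i^{\,*}$, held constant in the inertial frame. We call $h=1$ a *pull* and $h=-1$ a *push*.

Write $\langle\gamma\rho\,\hat g\rangle=ae^{j\varphi}$. When the load has turned by $\vartheta$ since the end of the probe, the agents produce the angular acceleration

$$\gamma\big\langle\operatorname{Im}\big((\rho e^{j\vartheta})^*\,h\,\hat g^*\big)\big\rangle=-ha\sin(\vartheta+\varphi).$$

Since $\gamma\rho_ig_i=1$, Proposition 1 gives the following.

**Result 1.** *After a successful probe, the variable $x=\vartheta+\varphi$ obeys*

$$d\dot x=-ha\sin x\,dt+(D/J)\,dB_2,\qquad x(0)=\varphi,\quad|\dot x(0)-\omega|\le\delta .\tag{6}$$

*There is a constant $C_0$ such that $|a-1|\le\varepsilon$ and $|\varphi|\le\varepsilon$ whenever $\varepsilon\ge C_0(\nu+\omega^2+L\delta)$.*

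*Remark IV.1.* Rotating the frame of agent $i$ multiplies $Z_i$, $\hat\rho_i$ and the force above by the same unit complex number. The physical force is unchanged, so Theorems 1 and 2 need no common frame.

## V. Amplification Phase

The unstable and stable coordinates of the inverted pendulum are $U=x+\dot x$ and $V=x-\dot x$. The next statement compares (6) with its linearization.

**Proposition 2.** *Consider the equation in (6) with $|a-1|\le\varepsilon\le1/100$, from an arbitrary initial state.*

*(a) Suppose a pull lasts at most $\pi$ and starts with $|x|+|\dot x|\le R$, where $R+\delta\le1$. Then the final state is within $C(\varepsilon R+R^3+\delta)$ of the one given by $\ddot x=-x$.*

*(b) Suppose a push lasts $t$ and starts with $|U_0|\le b$ and $|V_0|\le2\varepsilon$, where $b\ge\varepsilon^2+\delta$ and*

$$\zeta:=\varepsilon(1+t)+(be^t)^2\le1/100.$$

*Then*

$$|U-e^tU_0|\le e^t(30\zeta b+2\varepsilon^2+\delta),$$

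$$|V-e^{-t}V_0|\le3\varepsilon be^t+27(be^t)^3+2\varepsilon^2+\delta .$$

### A. Amplification of $\omega$

To *amplify by $G$*, the team probes, pulls for time $\pi/4$, and pushes for time $\log(\sqrt2\,G)$. In the linearized system, the pull sends $(x,\dot x)=(\varphi,\omega)$ to $(U,V)=\sqrt2\,(\omega,\varphi)$. The push then expands the signal and contracts the aiming error.

**Proposition 3.** *Let $1\le G\le n$ and $G(|\omega|+\nu^2+\delta)\le1/(2L)$. If the probe is successful, the rate $\omega^+$ after amplification satisfies*

$$|\omega^+-G\omega|\le CG(\nu^2+\delta)+o(1/L).$$

Thus the resolution is of order $\nu^2=\eta^2/n$, although the aiming error is of order $\nu$.

### B. Return to Rotational Rest

To use the load again, the team must reduce its rate to order $\nu^2$. Braking on noisy measurements is not accurate enough for this, so a *reset* has two stages.

A *braking step* is a probe followed by the torques $-\operatorname{Re}\hat g_i/L$, with $g=s/\gamma$, applied for unit time. Repeated braking brings the rate down to $\nu$.

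A *cooling step* with gain $G$ is a probe, a pull for time $3\pi/4$, a push for time $\log G$, and a pull for time $\pi/4$. It divides the magnitude of the rate by $G$ and amplifies the aiming error into a change of attitude. That change is harmless, because the next probe aims the forces afresh.

**Proposition 4.** *Let $D=0$ and $|\omega|\le1/(2L)$. A fixed sequence of $O(\log\log n)$ braking and cooling steps, of total duration $O(\log n\log\log n)$, ends with $|\omega|\le C_2\nu^2$ whenever all its probes are successful.*

We call the load *ready* if $|\omega|\le C_2\nu^2$. Readiness puts no condition on $v$ or $\theta$.

## VI. Broadcast and Exact Consensus

### A. Broadcast of a Bit

Let $t_1=K(1+D^2)L$, where $K\ge200$ is a constant. The source applies the torque $\pm1$, according to its bit, for time $t_1$, while the others do nothing. The team then amplifies by

$$G=\frac{n}{8At_1L}$$

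and probes once more. Each agent outputs the sign of $\operatorname{Re}\hat s_i$.

The hypothesis on $D$ gives $t_1L=o(n)$, so $1\le G\le n$. At time $t_1$, the rate is

$$\omega=\frac\gamma n\big(\pm t_1+DB_2(t_1)\big).$$

Outside an event of probability $2e^{-L}$, we have $|DB_2(t_1)|\le t_1/10$. Then $\omega$ has the sign of the bit, and

$$\frac{0.9}{8A^2}\le LG|\omega|\le\frac{1.1}{8}.$$

The rest of the protocol lasts at most $14L$. By the reflection principle, we may take $\delta=CDL/n$ on this interval, outside an event of probability $Ce^{-L}$. Then $L^2\delta\to0$. Both $\nu^2$ and $\delta$ are at most $Ct_1/(Kn)$, so $LG(\nu^2+\delta)\le C/K$.

Fix $K$ large in terms of $A$. Proposition 3 applies and shows that $s^+=L\omega^+$ has the sign of the bit, with

$$\frac1{16A^2}\le|s^+|\le\frac12.$$

By Proposition 1, every agent estimates $s^+$ within $C\eta+o(1)$. All outputs are therefore correct when $\eta$ is small enough. The failure probability is $O(n^{-3})$, which proves Theorem 1(a). ∎

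### B. Reading a Small Average

Assume $D=0$ for the rest of this section and in Sec. VII. Let the load be ready, and let agent $i$ hold $x_i\in[-2,2]$. Suppose that all agents know a number $\Delta\in[1/(2n),1]$ with $|\langle x\rangle|\le\Delta$. Put

$$\lambda=\min\Big\{1,\frac1{8AL\Delta}\Big\},\qquad G=\max\Big\{1,\frac1{8AL\Delta}\Big\}.$$

Each agent applies the torque $\lambda x_i$ for unit time, which adds exactly $\gamma\lambda\langle x\rangle$ to the rate. The team then amplifies by $G$.

We have $G\le n$, $LG\nu^2\le\eta^2$ and $LG\lambda=1/(8A\Delta)$. Before amplification, therefore,

$$LG(|\omega|+\nu^2)\le\tfrac18+(C_2+1)\eta^2\le\tfrac12$$

for small $\eta$. Proposition 3 gives

$$\Big|L\omega^+-\frac{\gamma\langle x\rangle}{8A\Delta}\Big|\le C\eta^2+o(1).$$

In particular $|L\omega^+|\le1/2$. After one more probe, agent $i$ outputs $8A\Delta\operatorname{Re}\hat g_i$ with $g=s/\gamma$. Its error is at most $\Delta(C\eta+o(1))$. The team then resets the load. Fixing $\eta$ small enough, we obtain the following.

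**Result 2.** *Under the assumptions above, every agent learns $\langle x\rangle$ within $\Delta/25$ in time $O(\log n\log\log n)$, and the load is left ready. The failure probability is $O(n^{-3}\log\log n)$.*

### C. Exact Sums

Let $x_i\in[-1,1]$. Agent $i$ keeps an estimate $y_i\in[-1,1]$, and we maintain the invariant $|y_i-\langle x\rangle|\le\Delta$ for all $i$. Initially $y_i=0$ and $\Delta=1$. The error of agent $i$ splits as

$$\langle x\rangle-y_i=\langle x-y\rangle+\big(\langle y\rangle-y_i\big).$$

Result 2, applied to the inputs $x_i-y_i$, gives the first term within $\Delta/25$.

For the second term, the team uses Result 2 twice with scale $1$, to read the real and imaginary parts of $\Lambda=\langle e^{jy/(2\Delta)}\rangle$. Agent $i$ obtains $\hat\Lambda_i$ with error at most $\sqrt2/25$. Now

$$\operatorname{Im}\big(\Lambda e^{-jy_i/(2\Delta)}\big)=\frac1n\sum_k\sin\frac{y_k-y_i}{2\Delta}.$$

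Every argument of the sine lies in $[-1,1]$, where $|\sin u-u|\le1/6$. Hence $2\Delta\operatorname{Im}(\hat\Lambda_ie^{-jy_i/(2\Delta)})$ is within $2\Delta(1/6+\sqrt2/25)$ of $\langle y\rangle-y_i$.

Agent $i$ adds its two corrections to $y_i$ and projects onto $[-1,1]$. Its new error is at most

$$\Big(\frac1{25}+\frac13+\frac{2\sqrt2}{25}\Big)\Delta<\frac\Delta2,$$

so $\Delta$ can be halved. The team repeats this step while $\Delta\ge1/(2n)$.

After $O(\log n)$ steps, $|ny_i-\sum_kx_k|<1/2$. If the inputs are bits, rounding gives their exact sum. The total failure probability is below $n^{-2}$, and the load is left ready. This proves Theorem 2. ∎

Applying Theorem 2 to one binary digit at a time gives the form needed for estimation.

**Result 3.** *From a ready load, all agents compute the exact sum of numbers with $O(\log n)$ binary digits in time $O(\log^3n\log\log n)$, with probability $1-o(1)$.*

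## VII. Estimation of the Load Parameters

Under the hypotheses of Theorem 3, the time in Result 3 is $o(T)$. Local estimates are clipped to a fixed bounded range and rounded to precision $n^{-2c-1}$ before they are summed. This rounding error is negligible in all the bounds below.

### A. Estimation of $J$, $z_C$ and $z_i$

The team starts with one long probe, using $L=\lfloor T/12\rfloor$ and $\eta^2=8\sigma^2\log n/L$. These values satisfy (3). Here $\omega=\delta=0$, so the probe ends with the load at rest in its initial pose, and $\rho_i=r_i$.

By Proposition 1, each $\hat\rho_i$ is within $C\eta$ of $r_i$. The averages $\langle\hat\rho\rangle$ and $\langle\operatorname{Re}\hat\gamma\rangle$ are within $C\eta/\sqrt n$ of $z_C$ and $\gamma=n/J$. Result 3 gives these averages to every agent, and agent $i$ estimates $z_i$ by $\hat\rho_i-\langle\hat\rho\rangle$. This proves Theorem 3(a). ∎

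### B. Estimation of the Mass $m$

We return to $L=\Theta(\log n)$. To extract the most information about $m$, all agents should apply full force in one direction. The load then swings, which would bias the estimate. We therefore spin it first and filter out the rotation.

All agents apply unit torque for a constant time, chosen so that the resulting rate $\omega_0$ is at least $2+2A\sqrt F$. They then apply the common real force $F\chi(t)$. The function $\chi$ rises linearly from $0$ to $1$ in time $L^2$, stays at $1$ for a time $T_h$, and returns linearly to $0$ in time $L^2$. Finally, the agents apply the opposite of the initial torque pulse.

With $\psi=\theta+\arg z_C$, the rotation during the force pulse obeys

$$\ddot\psi=-k\chi\sin\psi,\qquad k=\gamma F|z_C|\le A^2F.$$

Let $I$ be the action, that is, the mean of $\omega$ over $\psi\in[0,2\pi]$ along the orbit with $\chi$ frozen. On that orbit $\omega^2$ varies by at most $4k$. Thus $I\ge\omega_0-1$ implies $\omega\ge1$.

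We use the adiabatic theorem [14, §52]. For a smooth Hamiltonian with one degree of freedom and frequency bounded away from zero, it states that moving a parameter linearly across a unit interval in time $T_r$ changes the action by $O(1/T_r)$. The constant is uniform over compact families.

The action is exactly conserved while $\chi=1$, and it equals $\omega$ when $\chi=0$. Therefore $I=\omega_0+O(L^{-2})$ throughout, and the final torque pulse leaves a rate of $O(L^{-2})$. Proposition 4 then makes the load ready. Everything other than the hold, including one use of Result 3, takes time $o(T)$, so we can choose $T_h\sim T$.

Measure time from the start of the hold, during which $v(t)=(F/\mu)(t+L^2/2)$. The function $e^{j\theta}$ is periodic there, with period at most $2\pi$ and with its first three derivatives uniformly bounded. Consequently $\dot\rho_i$ has a Fourier series whose frequencies all have modulus at least $1$, and whose coefficients have absolute sum $O(1)$.

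Let $M=\lceil\log^2n\rceil$. Let $\kappa$ be the convolution of $t\,\mathbf 1_{[0,T_h-4M]}(t)$ with $M$ copies of the uniform density on $[0,4]$. Then:

- $\kappa$ is supported in $[0,T_h]$, and $0\le\kappa\le T$;
- $\kappa(t)=t-2M$ on $[4M,T_h-4M]$;
- the Fourier transform of $\kappa$ has modulus at most $T^22^{-M}$ at frequencies of modulus at least $1$.

In particular, both $\int\kappa^2dt$ and $Q=\int\kappa(t)(t+L^2/2)\,dt$ are asymptotic to $T^3/3$. Agent $i$ computes

$$X_i=\frac1{FQ}\operatorname{Re}\!\int\!\kappa\,dY_i=\frac1\mu+O(2^{-M})+\frac{\sigma}{FQ}\operatorname{Re}\!\int\!\kappa\,dW_i .$$

With probability $1-o(1)$, all the $X_i$ lie in $[0,2A]$, so clipping to this range has no effect. Their average is $1/\mu$, plus a bias smaller than any power of $1/n$, plus a centered Gaussian with variance asymptotic to $3\sigma^2/(nF^2T^3)$.

The agents compute this average by Result 3 and output $\hat m=n/\langle X\rangle$. The delta method gives Theorem 3(b). ∎

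### C. Comparison with a Networked Team

Consider any protocol with unlimited communication, and fix $J$ and the $r_i$. The wrenches are functions of the measurements and of the agents' randomness. Given the wrenches, $\theta$ does not depend on $m$, while $\partial v/\partial\log m=-v$ and $|v(t)|\le Ft/\mu$.

By Girsanov's theorem, the score for $\log m$ is $-\sigma^{-1}\sum_i\operatorname{Re}\int_0^Tv^*dW_i$. Its variance is

$$\frac n{\sigma^2}\,\mathbb E\int_0^T|v|^2dt\le\frac{nF^2T^3}{3\sigma^2\mu^2}.$$

This proves Theorem 3(c). ∎

By the Cramér–Rao inequality, no unbiased estimator of $m$ has relative variance below $1/\mathcal I$, which is the limiting variance attained silently in part (b).

## VIII. Limits on the Broadcast Time

We now prove Theorem 1(b) and (c). Constants may here depend on $A$, $F$ and $\sigma$. Call the agents other than the source *listeners*, and let them share all their data. Let $T$ be the duration of the protocol.

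We use a standard consequence of Girsanov's theorem. Two processes with the same noise intensity $\varsigma$ and bounded nonanticipating drifts $u,u'$ have relative entropy $\frac1{2\varsigma^2}\mathbb E\int_0^T|u-u'|^2dt$, where both drifts are evaluated along the first process.

### A. Limit Due to the Disturbance

Let $D>0$. Let $\Xi$ be the time integral of the wrench of the source about the center of mass, plus $D(B_1,B_2)$. Condition on the sensor noises and on the agents' randomness. The motion and the data of the listeners are then a nonanticipating function of $\Xi$, and this function is the same for both values of the bit.

The drift of $\Xi$ is bounded by a constant, so its two laws have relative entropy $H\le CT/D^2$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-H}$. Hence $H\ge\log(n/4)$, and $T=\Omega(D^2\log n)$.

### B. Limit Due to the Sensor Noise

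For part (b), it remains to prove $T=\Omega(\log n)$ when $D\le1$. Compare the true system with one in which the wrench of the source is disconnected from the load. In the latter, the law of the listeners' data does not depend on the bit.

Condition on the disturbance and on the agents' randomness. A given measurement path produces the same listener wrenches in both systems. Let $(v,\theta,\omega)$ and $(v^\circ,\theta^\circ,\omega^\circ)$ be the two resulting motions. By (1),

$$|v-v^\circ|\le Ft/m,\qquad\Big|\frac{d}{dt}(\omega-\omega^\circ)\Big|\le C|\theta-\theta^\circ|+\frac Cn .$$

Gronwall's inequality shows that the contact velocities differ by at most $C(1+|\omega|)e^{Ct}/n$. Also $\mathbb E\,\omega(t)^2\le C(1+t^2)$. Summing over the $n$ sensors, the relative entropy between the two measurement laws is at most $Ce^{CT}/n$.

By Pinsker's inequality and the triangle inequality, the laws of the listeners' data under the two values of the bit are within total variation $Ce^{CT}/\sqrt n$. Correct decoding requires a distance of at least $1-2/n$. Hence $T=\Omega(\log n)$, which completes part (b).

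If $\omega\equiv0$, then for any $D$ the contact velocities differ by at most $Ft/m$. The relative entropy is then at most $F^2T^3/(6\sigma^2\mu^2n)$, and the same argument gives $T=\Omega(n^{1/3})$. This proves part (c). ∎

## IX. Conclusions

We have shown that synchronized agents holding an unknown frictionless planar load can use it in place of a network, despite sensor noise of any fixed intensity. The optimal broadcast time is $\Theta((1+D^2)\log n)$ for $D\le\sqrt n/\log^2n$. Without disturbances, the freedom to rotate shortens this time exponentially, and exact consensus takes polylogarithmic time. With a common frame as well, the mass can be estimated at the networked Cramér–Rao bound on the horizons of Theorem 3.

The results are asymptotic, and their constants have not been optimized or tested numerically. The protocols occupy the load while they run and may change its translational velocity. They also assume exact timing, and exact wrenches apart from the modeled disturbance. Theorem 1(b) shows that some restriction on the disturbance is unavoidable.

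For exact sums, a factor of $\log n\log\log n$ separates Theorem 2 from the lower bound inherited from broadcast. Closing this gap, and treating friction and spatial loads, remain open.

## Appendix: Proofs of Propositions

*Proof of Proposition 1.* Condition on the past and on the disturbance. By (3) and (5), the event $\mathcal E$ that all $|N_{i,k}|\le\eta$ has probability at least $1-3n^{-3}$. For large $n$ we have $|\xi_i|\le\eta_0$. On $\mathcal E$, the first bound then follows from (4) and the bound on the derivative of $g\circ\Psi$.

Given $\mathcal E$, the $N_{i,k}$ remain independent and rotation invariant. Put

$$S_i=\hat g_i-(g\circ\Psi)\big(\Phi(\rho_i,\gamma,s)+\xi_i\big).$$

The mean value property of holomorphic functions, applied in each of the three variables, gives $\mathbb E[S_i\mid\mathcal E]=0$ exactly.

Moreover, $|S_i|\le C\max_k|N_{i,k}|$, and conditioning on $\mathcal E$ only reduces the tails in (5). The $S_i$ are thus independent, centered and sub-Gaussian with parameter $C\sigma/\sqrt L$. The weights are fixed by the conditioning and are at most $A^2$ in modulus. The sub-Gaussian Hoeffding inequality gives

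$$\Pr\big(|\langle cS\rangle|>x\mid\mathcal E\big)\le4\exp\Big(-\frac{nLx^2}{C\sigma^2}\Big).$$

By (3), this is at most $4n^{-3}$ when $x$ is a large enough multiple of $\nu$, the multiple depending only on $A$. Finally, $|\hat g_i-g_i-S_i|\le C|\xi_i|$. A union bound over the functions and the weights completes the proof. ∎

*Proof of Proposition 2.* Let $E=a\sin x-x$, so that $|E|\le\varepsilon|x|+|x|^3/6$. Let $\Gamma=(D/J)B_2$.

(a) Gronwall's inequality gives $|x|\le C(R+\delta)$ during the pull. Hence $|E|\le C(\varepsilon R+R^3+\delta)$. The claim follows by variation of constants, after integrating the term $d\Gamma$ by parts.

(b) Write $u\in[0,t]$ for the running time. During the push,

$$dU=(U+E)\,du+d\Gamma,\qquad dV=-(V+E)\,du-d\Gamma .$$

Integration by parts bounds both $|\int_0^ue^{-u'}d\Gamma(u')|$ and $|\int_0^ue^{u'-u}d\Gamma(u')|$ by $\delta$.

Consider the largest initial interval on which

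$$|x(u)|\le3be^u+2\varepsilon e^{-u}.\tag{7}$$

The inequality is strict at $u=0$. On this interval,

$$|E|\le3\varepsilon be^u+27b^3e^{3u}+3\varepsilon^2e^{-u}.$$

Variation of constants gives

$$|e^{-u}U-U_0|\le3\varepsilon bu+27b^3e^{2u}+2\varepsilon^2+\delta,$$

$$|V-e^{-u}V_0|\le3\varepsilon be^u+27b^3e^{3u}+2\varepsilon^2+\delta .$$

Since $\zeta\le1/100$ and $2\varepsilon^2+\delta\le2b$, we obtain $|U|\le3.3\,be^u$ and $|V|\le2\varepsilon e^{-u}+2.3\,be^u$. Thus $|x|\le2.8\,be^u+\varepsilon e^{-u}$, and (7) remains strict. The interval is therefore all of $[0,t]$, and the two estimates at $u=t$ give the claim. ∎

*Proof of Proposition 3.* Take $\varepsilon=C_0(\nu+\omega^2+L\delta)$. Since $|\omega|\le1/(2L)$, $L\nu\to0$ and $L^2\delta\to0$, we have

$$\varepsilon=o(1/L),\qquad\varepsilon^2\le C(\nu^2+\delta)+o(1)|\omega|.$$

Apply Proposition 2(a) with $R=\varepsilon+|\omega|+\delta$. After the pull, $(U_0,V_0)$ differs from $\sqrt2\,(\omega,\varphi)$ by at most

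$$C(\varepsilon^2+\varepsilon|\omega|+|\omega|^3+\delta).$$

This error is $o(\varepsilon)$, because $\omega^2\le\varepsilon$ and $\delta\le\varepsilon/L$. Therefore

$$|V_0|\le2\varepsilon,\qquad|U_0-\sqrt2\,\omega|\le C(\nu^2+\delta)+o(1)|\omega|.$$

Now apply Proposition 2(b) with $b=C(|\omega|+\nu^2+\delta)$ and $e^t=\sqrt2\,G$. We have $t\le L$ and $be^t\le C/L$, so $\zeta\to0$. Using $G|\omega|\le1/L$, at the end of the push we obtain

$$|U-2G\omega|\le CG(\nu^2+\delta)+o(1/L),\qquad V=o(1/L).$$

The claim follows from $\omega^+=(U-V)/2$. ∎

*Proof of Proposition 4.* A braking step changes the rate to $\omega^+=\omega-\gamma\langle\operatorname{Re}\hat g\rangle/L$, where $g=L\omega/\gamma$. By Proposition 1, for large $n$,

$$|\omega^+|\le C(\nu+\omega^2)/L\le\max\{\nu,\omega^2\}.$$

The condition $|\omega|\le1/(2L)$ is preserved, and $\lceil\log_2\log_2(1/\nu)\rceil$ steps give $|\omega|\le\nu$.

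Put $\varepsilon=2C_0\nu$. Suppose that $|\omega|\le\beta\varepsilon^2$ for a known $\beta\in[1,1/\varepsilon]$. This holds after braking, with $\beta=1/\varepsilon$. Then $\omega^2\le\nu$, so Result 1 applies with this $\varepsilon$. Perform a cooling step with $G=\sqrt\beta$, and note that $G^3\varepsilon^3\le G\varepsilon^2$.

By Proposition 2(a), the first pull ends with $(U_0,V_0)$ within $C\varepsilon^2$ of $\sqrt2\,(-\varphi,\omega)$. Proposition 2(b) applies to the push with $b=2\varepsilon$, since $\zeta\le\varepsilon(5+\log G)\to0$. It gives

$$|U|\le3G\varepsilon,\qquad|V-\sqrt2\,\omega/G|\le CG\varepsilon^2.$$

In the linearized system, the last pull produces the rate $-V/\sqrt2$. By Proposition 2(a) with $R=CG\varepsilon$, the true rate differs from this by at most $CG\varepsilon^2$. Hence

$$|\omega^+|\le|\omega|/G+CG\varepsilon^2\le C_1\sqrt\beta\,\varepsilon^2 .$$

Each cooling step thus replaces $\beta/C_1^2$ by its square root. Starting from $1/\varepsilon$, the values of $\beta$ stay in $[C_1^2,1/\varepsilon]$ and fall below $2C_1^2$ after $O(\log\log n)$ steps. These values are known in advance, and each step takes time $O(\log n)$. The claim follows with $C_2=8C_0^2C_1^2$. ∎

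## References

[1] A. Franchi, A. Petitti, and A. Rizzo, "Distributed estimation of state and parameters in multi-agent cooperative load manipulation," *IEEE Trans. Control Netw. Syst.*, 2019; arXiv:1602.01891.

[2] T. Fan, H. Weng, and T. Murphey, "Decentralized and recursive identification for cooperative manipulation of unknown rigid body with local measurements," arXiv:1709.01555, 2017.

[3] A. Marino and F. Pierri, "A two stage approach for distributed cooperative manipulation of an unknown object without explicit communication and unknown number of robots," *Robot. Auton. Syst.*, vol. 103, 2018.

[4] Z. Wang and M. Schwager, "Force-amplifying N-robot transport system (Force-ANTS) for cooperative planar manipulation without communication," *Int. J. Robot. Res.*, vol. 35, no. 13, pp. 1564–1586, 2016.

[5] P. Culbertson, J.-J. Slotine, and M. Schwager, "Decentralized adaptive control for collaborative manipulation of rigid bodies," *IEEE Trans. Robot.*, vol. 37, no. 6, pp. 1906–1920, 2021.

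[6] A. Kashiri, A. Mohan, and Y. Yazıcıoğlu, "Communication-free obstacle localization from aggregate wrench measurements in leader–follower cooperative transport," arXiv:2610.08324, 2026.

[7] P. Grover and A. Sahai, "Implicit and explicit communication in decentralized control," arXiv:1010.4854, 2010.

[8] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[9] L. Boczkowski, O. Feinerman, A. Korman, and E. Natale, "Limits for rumor spreading in stochastic populations," arXiv:1712.08507, 2017.

[10] N. D'Archivio, A. Korman, E. Natale, and R. Vacus, "Fast and robust information spreading in the noisy PULL model," arXiv:2411.02560, 2024.

[11] D. Rugar and P. Grütter, "Mechanical parametric amplification and thermomechanical noise squeezing," *Phys. Rev. Lett.*, vol. 67, p. 699, 1991.

[12] S. C. Burd *et al.*, "Quantum amplification of mechanical oscillator motion," *Science*, vol. 364, 2019; arXiv:1812.01812.

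[13] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," in *Proc. ICML*, 2020.

[14] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989.
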